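# ALMOST SURE CONVERGENCE OF WEIGHTED NEAREST NEIGHBOR REGRESSION ESTIMATES WITH UNBOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimates $m_n(x)=\sum_i W_{ni}(x)Y_i$ of $m(x)=E(Y|X=x)$. The weights may depend on all of $X_1,\dots,X_n$, are carried mainly by the $k_n=o(n)$ nearest neighbors of $x$, and have their concentration bounded by a concave function. Given a nondegenerate integrable law of $Y$, we find four explicit conditions which are necessary for $m_n(X)\to m(X)$, a.s., to hold for all such weights and all joint distributions. They are also sufficient when a counting function of $(k_n)$ is doubling, and this restriction cannot simply be omitted. For bounded $Y$, and for each class $E|Y|^p<\infty$, $p\ge1$, we obtain necessary and sufficient conditions with no regularity assumption on $(k_n)$.

## § 1. The main result

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent random vectors in $R^d\times R^1$ with a common law, and let $E|Y|<\infty$. Write $F$ for the law of $X$, and put
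$$G(t)=P(|Y|>t),\qquad m(x)=E(Y|X=x),\qquad m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,$$
where the $W_{ni}(x)$ are real Borel functions of $x,X_1,\dots,X_n$. Let $R_1,\dots,R_n$ list the indices $1,\dots,n$ by increasing Euclidean distance $\|X_i-x\|$, the smaller index coming first in a tie.

Chen [1] proved that $m_n(X)\to m(X)$, a.s., for bounded $Y$ and a wide class of such weights. We ask for which laws of $Y$ this conclusion is true. Fix

- integers $1\le k=k_n\le n$ with $k_n/n\to0$;
- a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(u)=1$ for $u\ge1$;
- a nonincreasing sequence $\tau_n\in[0,1]$ tending to $0$, possibly identically zero.

We consider all weights for which there is a finite random variable $H\ge1$ such that, a.s.,
$$\lim_{n\to\infty}\sum_{i=1}^nW_{ni}(X)=1,\tag{1}$$
$$\sum_{j\in A}|W_{nR_j}(X)|\le H\varphi(\#A/k)\quad\text{for all }n\text{ and }A\subset\{1,\dots,k\},\tag{2}$$
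$$\sum_{j>k}|W_{nR_j}(X)|\le H\tau_n\quad\text{for all }n.\tag{3}$$
Call a law of $Y$ *admissible* if $m_n(X)\to m(X)$, a.s., for every joint distribution of $(X,Y)$ with this marginal and all weights satisfying (1)–(3).

We say that $n$ belongs to the pair of integers $c=(a,b)$ if
$$2^a\le n<2^{a+1},\qquad 2^b\le k_n<2^{b+1}.$$
A pair to which some $n$ belongs is a *cell*. Let $N_b$ be the number of cells with second coordinate $b$, and define, for $s,y\ge0$,
$$\Lambda(s)=s+\sum_{b:\,2^b\le s}2^bN_b,\qquad \kappa(y)=\#\{j\ge1:\ y\varphi(1/j)>1\}.$$
A finite nondecreasing function $\Lambda^*$ on $[0,\infty)$ is *doubling* if $\Lambda^*(2s)\le2^\beta\Lambda^*(s)$ for some $\beta>0$ and all $s\ge1$. Our conditions are
$$\sum_ne^{-\varepsilon k_n}<\infty\quad\text{for all }\varepsilon>0,\tag{A}$$
$$\int_0^\infty\varphi(G(t))\,dt<\infty,\tag{B}$$
$$E\Lambda(\kappa(|Y|/\varepsilon))<\infty\quad\text{for all }\varepsilon>0,\tag{C}$$
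$$\sum_nP(\tau_n|Y|>\varepsilon)<\infty\quad\text{for all }\varepsilon>0.\tag{D}$$

**Theorem 1.** (i) *If (A) holds, every bounded law is admissible.*

(ii) *Suppose that (A), (B), (D) hold, and that (C) holds with $\Lambda$ replaced by some doubling function $\Lambda^*\ge\Lambda$. Then the law of $Y$ is admissible.*

(iii) *If the law of $Y$ is nondegenerate and admissible, then (A)–(D) hold.*

*In particular, when $\Lambda$ is doubling, a nondegenerate law is admissible if and only if (A)–(D) hold.*

**Corollary 1.** *Let $\tau_n\equiv0$ and let $Y$ be nondegenerate.*

(i) *If $k_n$ is regularly varying with positive index, the law of $Y$ is admissible if and only if (B) holds.*

(ii) *The law of $Y$ is admissible for every sequence with $k_n/n\to0$ and $k_n/\log n\to\infty$ if and only if (B) holds and $E\kappa(|Y|/\varepsilon)^2<\infty$ for all $\varepsilon>0$. When $\varphi(u)=u^\alpha$ on $[0,1]$, $0<\alpha\le1$, this means $E|Y|^{2/\alpha}<\infty$.*

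**Corollary 2.** *Let $1\le p<\infty$ and $1/p+1/q=1$. With no doubling assumption, every law with $E|Y|^p<\infty$ is admissible if and only if (A) holds and*
$$\varphi'\in L^q(0,1),\qquad \Lambda(j)=O(\varphi(1/j)^{-p}),\qquad \tau_n=O(n^{-1/p}).$$

Part (i) of the theorem already contains Chen's theorem (see Remark 1), which itself improved a theorem of Devroye [2]. It drops Chen's hypothesis $\sum_{j\le k}W_{nR_j}^2=o(1/\log n)$ and replaces $k/\log n\to\infty$ by the exact condition (A). Parts (ii) and (iii) deal with the removal of boundedness. For example, for weights of size $O(1/k)$ on the $k$ nearest neighbors, $EY^2<\infty$ is exactly what is needed over Chen's whole range of $k$.

The closest result for unbounded $Y$ known to us is due to Walk [3]. He proved a.s. pointwise convergence under $E|Y|<\infty$ for equal weights and increasing $k_n$ of regular variation with positive index. The case $\varphi(u)=u$ of Corollary 1(i) extends this to signed, design-dependent weights of size $O(1/k)$.

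Devroye [4] gave necessary and sufficient conditions for pointwise convergence with nonrandom rank weights. His results show that, for bounded $Y$, equal weights can work with fewer neighbors than (A) requires. Necessity in the present paper always refers to the class (1)–(3), not to each of its members. The papers [5], [6] concern integrated errors. Without covariates, strong laws under conjugate conditions on weights and summands were proved by Choi and Sung [7] and Cuzick [8]. Condition (C) is in the spirit of the counting condition of Jamison, Orey and Pruitt [9].

**Remark 1.** Chen takes probability weights and assumes that, a.s., $\sum_{j>k}W_{nR_j}(X)\to0$ and $C(u)\to0$ as $u\to0$. Here $C(u)$ is the supremum over $n$ of the sums of at most $uk$ weights. Such weights satisfy (1)–(3) for some $\varphi$ and $\tau_n$.

Indeed, choose $1\ge u_j\downarrow0$ with $P(C(u_j)>2^{-j})\le2^{-j}$, and put $\varphi(u)=\sum_{j\ge1}2^{-j}\min(1,u/u_j)$. Almost surely, for large $j$ and $u_{j+1}<u\le u_j$, we have $C(u)\le2^{-j}\le2\varphi(u)$. Since $C\le1$, this gives (2). The same argument, applied to the supremum of the tail mass over sample sizes $\ge n$, gives (3).

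## § 2. First part of the proof

Here we prove Theorem 1(i). Throughout the paper we use that $\varphi$ is subadditive, that $\varphi(u)\ge u$ on $[0,1]$, and that $\varphi(ru)\le r\varphi(u)$ for $r\ge1$. For integers $j\ge1$,
$$\kappa(y)\ge j\iff y\varphi(1/j)>1.\tag{4}$$
We also use Chernoff's bounds for a sum $Z$ of independent indicators:
$$P(Z\le u/2)\le e^{-u/8}\ \text{ if }EZ\ge u,\qquad P(Z\ge2u)\le e^{-u/3}\ \text{ if }EZ\le u.\tag{5}$$
By Fubini's theorem, an assertion holds a.s. at $x=X$ exactly when it holds a.s. for $F$-almost every fixed $x$.

Assume (A). Then each $N_b$ is finite, both $b$ and $a-b$ tend to infinity along the cells, and
$$\sum_ce^{-\varepsilon2^b}\le\sum_ne^{-\varepsilon k_n/2}<\infty\quad\text{for all }\varepsilon>0.\tag{6}$$
Finitely many cells may always be discarded, so we suppose $a\ge b+3$.

We first construct one set of indices which contains the neighbors for all $n$ in a cell. Fix $x$ and $c$. Let $\rho=\rho_c(x)\ge0$ be the least radius for which the closed ball $\bar S$ about $x$ has $F(\bar S)\ge2^{b+2-a}$. The open ball $S$ of the same radius has $F(S)\le2^{b+2-a}$. Let $h$ be the least integer in $[0,2^a]$ with
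$$hF(\bar S)+(2^a-h)F(S)\ge2^{b+2}.$$
The left side is then at most $2^{b+2}+1$. Both $\rho$ and $h$ are Borel in $x$. Put
$$D_c=\{i\le h:X_i\in\bar S\}\cup\{h<i\le2^{a+1}:X_i\in S\}.$$
For fixed $x$, the event $i\in D_c$ depends on $X_i$ alone. If $U$ is a nonnegative function of $(X,Y)$, write $U_i$ for its value at $(X_i,Y_i)$, and set
$$I_c(x,U)=2^{-b}E\sum_{i\in D_c}U_i.$$
By construction, $I_c(x,1)\le9$.

**Lemma 1.** (i) *For each $x$, a.s., $\{R_1,\dots,R_k\}\subset D_c$ for all large $n$, where $c$ is the cell of $n$.*

(ii) *If $EU<\infty$, then $\limsup_cI_c(x,U)\le9E(U|X=x)$ for $F$-almost every $x$. If $f$ is a bounded Borel function, then $I_c(x,|f(X)-f(x)|)\to0$ for $F$-almost every $x$.*

(iii) *$\int I_c(x,U)F(dx)\le\gamma EU$, where $\gamma$ depends only on $d$.*

*Proof.* (i) By the rule for ties, $D_c\cap[1,n]$ is an initial segment of $R_1,\dots,R_n$. By (5), the set $D_c\cap[1,2^a]$ has more than $2^{b+1}>k$ elements, except with probability at most $e^{-2^b/2}$. Apply (6) and the Borel–Cantelli lemma.

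(ii) The Lebesgue–Besicovitch theorem [10, § 1.7] states that, for $f\in L^1(F)$ and $F$-almost every $x$, the $F$-average of $|f-f(x)|$ over the closed ball about $x$ tends to $0$ with the radius. Open balls are increasing unions of closed ones, so the same holds for them. On the support of $F$ we have $\rho_c(x)\to0$. Finally, $I_c(x,U)/I_c(x,1)$ is a convex combination of the averages of $E(U|X=\cdot)$ over $\bar S$ and $S$, a null ball being omitted. Both assertions follow.

(iii) We use Stone's cone argument [11]. We have $2^bI_c(x,U)=E[U\psi(x,X)]$, where
$$\psi(x,z)=h1(z\in\bar S)+(2^{a+1}-h)1(z\in S)\le2^{a+1}1(\|x-z\|\le\rho_c(x)).$$
Fix $z$. First, $\psi(z,z)F(\{z\})\le2^bI_c(z,1)\le9\cdot2^b$.

Next, cover $R^d\setminus\{z\}$ by $\gamma_d$ cones with vertex $z$ and angular diameter less than $\pi/3$. Let $\Gamma$ be the set of $x\ne z$ in one cone for which $\|x-z\|\le\rho_c(x)$. If $x,x'\in\Gamma$ and $\|x'-z\|\le\|x-z\|$, then $\|x'-x\|<\|x-z\|\le\rho_c(x)$. Hence
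$$F\{x'\in\Gamma:\|x'-z\|\le\|x-z\|\}\le2^{b+2-a}\quad\text{for every }x\in\Gamma.$$
An increasing sequence of these sets exhausts $\Gamma$, so $F(\Gamma)\le2^{b+2-a}$. Thus $\int\psi(x,z)F(dx)\le(9+8\gamma_d)2^b$, which proves (iii). ∎

Now let $|Y|\le T$. Write $w_j=W_{nR_j}(X)$, fix a positive integer $M$, and put $w_j'=w_j1(j\le k,\ |w_j|\le M/k)$. By (2), at most $Hk/M$ indices $j\le k$ have $|w_j|>M/k$. Using (2) again, together with (3), we get
$$|m_n(X)-m(X)|\le|J_{1n}|+J_{2n}+2TH\{\varphi(H/M)+\tau_n\}+T\Big|\sum_jw_j-1\Big|,\tag{7}$$
where
$$J_{1n}=\sum_{j\le k}w_j'(Y_{R_j}-m(X_{R_j})),\qquad J_{2n}=\frac Mk\sum_{j\le k}|m(X_{R_j})-m(X)|.$$

Given $X,X_1,\dots,X_n$, the terms of $J_{1n}$ are independent and centered, and each lies in an interval of length $2TM/k$. Hoeffding's inequality [12] gives
$$P(|J_{1n}|>\varepsilon)\le2\exp\{-\varepsilon^2k/(2T^2M^2)\}.$$
By (A), $J_{1n}\to0$, a.s.

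For fixed $x$, the variable $Z_c=\sum_{i\in D_c}|m(X_i)-m(x)|/(2T)$ is a sum of independent terms in $[0,1]$. By Lemma 1(ii), $EZ_c=o(2^b)$ for almost every $x$. Therefore, for all but finitely many cells,
$$P(Z_c>\varepsilon2^b)\le\exp\{(e-1)EZ_c-\varepsilon2^b\}\le e^{-\varepsilon2^b/2}.$$
By (6) and Lemma 1(i), $J_{2n}\to0$, a.s. Letting $n\to\infty$ and then $M\to\infty$ in (7) proves Theorem 1(i).

## § 3. Second part of the proof

We turn to Theorem 1(ii), still assuming (A). When $k$ grows slowly, the averages of an integrable variable over the neighbors need not stay bounded. The following lemma is the substitute for such a bound.

**Lemma 2.** *Let $L_b$ be positive integers with $N_b\le e^{L_b}$, and put $\theta_b=2^b/L_b$. Let $U\ge0$ be an integrable function of $(X,Y)$. For $F$-almost every $x$ with $E(U|X=x)<1/9$, almost surely,*
$$\sum_{i\in D_c}\log(1+U_i/\theta_b)\le9L_b\quad\text{for all but finitely many cells.}$$

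*Proof.* By Lemma 1(ii), we need only consider cells with $I_c(x,U)\le1$. Write
$$L=L_b,\qquad \xi_i=U_i1(i\in D_c)/\theta_b,\qquad \zeta_i=\log(1+\xi_i),\qquad Z=\sum_i\zeta_i.$$
The $\xi_i$ are independent and $\sum E\xi_i\le L$. Hence $EZ\le L$ and $Ee^Z=\prod(1+E\xi_i)\le e^L$. The inequalities of Markov and Chebyshev give the two bounds
$$P(Z>3L)\le e^{-2L},\qquad P(Z>3L)\le\sum_iE\zeta_i^2.\tag{8}$$

The stopping argument of Hoffmann-Jørgensen [13] allows us to multiply them. Suppose $Z>9L$ and all $\zeta_i\le3L$. The first partial sum exceeding $3L$ is then at most $6L$, so the later terms add up to more than $3L$. By independence and nonnegativity,
$$P(Z>9L)\le\sum_iP(\zeta_i>3L)+P(Z>3L)^2.\tag{9}$$

Put $g(u)=\min(u^2,u^{2/3})$. Then $\log^2(1+u)\le9g(u)$, and $\log(1+u)>3L$ implies $g(u)\ge e^{2L}/2$. So (8) and (9) yield
$$P(Z>9L)\le11e^{-2L}\sum_iEg(\xi_i)=11e^{-2L_b}2^bI_c(x,g(U/\theta_b)).\tag{10}$$
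For $v\ge0$,
$$\sum_{b\ge0}2^bg(v/2^b)=\sum_{2^b\ge v}v^22^{-b}+\sum_{2^b<v}v^{2/3}2^{b/3}\le7v.$$
Sum the right side of (10) over all cells and integrate in $x$. By Lemma 1(iii) and $N_b\le e^{L_b}$, the result is at most
$$11\gamma\sum_be^{-L_b}2^bEg(L_bU/2^b)\le11\gamma\sum_{L\ge1}e^{-L}E\sum_{b\ge0}2^bg(LU/2^b)\le77\gamma EU\sum_{L\ge1}Le^{-L}<\infty.$$
The bounds (10) are thus summable for almost every $x$, and the Borel–Cantelli lemma applies. ∎

The next lemma does not use (A).

**Lemma 3.** *Let $Y$ be unbounded and satisfy (B). Put*
$$\Phi(y)=\int_0^y\frac{\varphi(G(t))}{G(t)}\,dt,\qquad \Delta(T)=\int_T^\infty\varphi(G(t))\,dt.$$
*Then $E\Phi(|Y|)<\infty$. If $v_1,\dots,v_k\ge0$ satisfy $\sum_{j\in A}v_j\le\varphi(\#A/k)$ for every $A$, then for all $y_1,\dots,y_k,T\ge0$,*
$$\sum_jv_j(y_j-T)_+\le\Delta(T)+\frac1k\sum_j\Phi(y_j).\tag{11}$$
*Moreover, $E\kappa(|Y|/\varepsilon)<\infty$ for all $\varepsilon>0$.*

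*Proof.* Fubini's theorem gives $E\Phi(|Y|)=\Delta(0)$. With $r(t)=k^{-1}\#\{j:y_j>t\}$, concavity gives
$$\sum_jv_j1(y_j>t)\le\varphi(r(t))\le\varphi(G(t))+r(t)\varphi(G(t))/G(t).$$
Integrating over $t>T$ proves (11).

Now fix $T$ with $\Delta(T)\le\varepsilon/3$, and suppose $k=\kappa(y/\varepsilon)\ge1$. Apply (11) with $v_1=\varphi(1/k)$, $y_1=y$, and all other entries zero. By (4),
$$\varepsilon<y\varphi(1/k)\le T\varphi(1/k)+\varepsilon/3+\Phi(y)/k.$$
So the first or the last term on the right exceeds $\varepsilon/3$. Hence $\kappa(y/\varepsilon)\le\kappa(3T/\varepsilon)+3\Phi(y)/\varepsilon$, which proves the last assertion. ∎

Assume the hypotheses of Theorem 1(ii). By § 2 we may take $Y$ unbounded. Put
$$L_b=1+\lfloor\log(2^{-b}\Lambda^*(2^b))\rfloor,\qquad\theta_b=2^b/L_b.$$
Since $2^{-b}\Lambda^*(2^b)\ge1+N_b$, Lemma 2 applies. Doubling gives $\Lambda^*(rs)\le(2r)^\beta\Lambda^*(s)$ for $r,s\ge1$. Thus $L_b=O(b)$, and for large $b$ we have $\theta_b\ge1$ and
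$$\Lambda^*(\theta_b)/\theta_b\ge(2L_b)^{-\beta}\,2^{-b}\Lambda^*(2^b)\ge(2L_b)^{-\beta}e^{L_b-1}.$$
It follows that
$$\log(1+\Lambda^*(\theta_b)/\theta_b)\ge\eta L_b,\qquad \eta=\inf_{L\ge1}L^{-1}\log(1+(2L)^{-\beta}e^{L-1})>0.\tag{12}$$

Fix $\varepsilon>0$. For a positive integer $T$, define
$$V=\kappa(|Y|/\varepsilon),\qquad U=\{\Phi(|Y|)/\varepsilon+\Lambda^*(V)\}1(|Y|>T).$$
The expression in braces is integrable, so $E(U|X)\to0$, a.s., as $T\to\infty$. Write $L=L_b$ and $\theta=\theta_b$ for the cell of $n$. By Lemmas 1(i) and 2, almost surely, for every large $T$ and then for all large $n$,
$$\sum_{j\le k}\log(1+U_{R_j}/\theta)\le9L.\tag{13}$$

By Lemma 1(iii),
$$\int\sum_c2^bI_c(x,1(V\ge2^b))F(dx)\le\gamma\sum_b2^bN_bP(V\ge2^b)\le\gamma E\Lambda(V)<\infty.$$
So, a.s., only finitely many sets $D_c$ contain an index $i$ with $V_i\ge2^b$. In view of (4) and Lemma 1(i), for all large $n$,
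$$\varphi(1/k)\max_{j\le k}|Y_{R_j}|\le\varepsilon.\tag{14}$$

Under (13) and (14) we estimate $\sum_{j\le k}|w_j|(|Y_{R_j}|-T)_+$. Divide the indices with $|Y_{R_j}|>T$ into three groups.

1. $U_{R_j}\le\theta$. Since $\log(1+u)\ge u/2$ on $[0,1]$, (13) shows that these $U_{R_j}$ add up to at most $18L\theta\le18k$. Apply (11) with $v_j=|w_j|/H$, taking $y_j=|Y_{R_j}|$ in this group and $y_j=0$ outside it. The group contributes at most $H(\Delta(T)+18\varepsilon)$.

2. $U_{R_j}>\theta$ and $V_{R_j}<\theta$. By (13) there are at most $9L/\log2\le13L$ such indices. By (4), each has $|Y_{R_j}|\varphi(1/\lceil\theta\rceil)\le\varepsilon$. Since $13L/k\le26/\lceil\theta\rceil$, their total absolute weight is at most $26H\varphi(1/\lceil\theta\rceil)$. The group contributes at most $26H\varepsilon$.

3. $U_{R_j}>\theta$ and $V_{R_j}\ge\theta$. Here $U_{R_j}\ge\Lambda^*(\theta)$, so by (12) and (13) there are at most $9/\eta$ such indices. By (2) and (14), each contributes at most $H\varepsilon$.

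For the ranks $j>k$, (D) gives $\tau_n|Y_n|\to0$, a.s. Since $\tau_n$ decreases to $0$, also $\tau_n\max_{i\le n}|Y_i|\to0$. By (3), their contribution tends to $0$. Altogether,
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sum_{i=1}^n|W_{ni}(X)|(|Y_i|-T)_+\le H(44+9/\eta)\varepsilon,\quad\text{a.s.}$$
As $\eta$ does not depend on $\varepsilon$, the left side is $0$, a.s.

Finally, apply § 2 to the response $\max(-T,\min(Y,T))$. This gives, a.s.,
$$\limsup_n|m_n(X)-m(X)|\le\limsup_n\sum_i|W_{ni}(X)|(|Y_i|-T)_++E((|Y|-T)_+|X).$$
Letting $T\to\infty$ proves Theorem 1(ii).

## § 4. Third part of the proof

Let the law of $Y$ be nondegenerate and admissible. All weights used below are nonnegative, sum to one, and satisfy (2) and (3) with a constant $H$. For (A) and (D) take $X\equiv0$, so that $R_j=j$ and $m=EY$.

*Necessity of (A).* Suppose $\sum e^{-\varepsilon k_n}=\infty$. Choose $y_0>m$ with $P(Y>y_0)>0$. By Stirling's formula we can choose $0<\delta<P(Y>y_0)$ and $C<\infty$ such that
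$$\binom{k}{\lceil\delta k\rceil}\le Ce^{\varepsilon k}\quad\text{for all }k.$$
Let $\Omega_0$ be the event that, for every $k$, at least $\delta k$ of $Y_1,\dots,Y_k$ exceed $y_0$. The random walk $\sum_{i\le k}(1(Y_i>y_0)-\delta)$ has positive drift, so it is a.s. bounded below. A long initial run of positive steps has positive probability and is independent of the later steps. Hence $P(\Omega_0)>0$.

Choose uniformly distributed subsets $A_n\subset\{1,\dots,k_n\}$ of size $\lceil\delta k_n\rceil$, independently of each other and of the data. Given data in $\Omega_0$, the events $\{\min_{i\in A_n}Y_i>y_0\}$ are independent and have probabilities at least $C^{-1}e^{-\varepsilon k_n}$. So infinitely many of them occur. By Fubini's theorem, there is a nonrandom sequence $(A_n)$ for which infinitely many occur with positive probability.

Equal weights on these sets satisfy (1)–(3) with $H=1/\delta$. With positive probability they give $m_n>y_0>m$ infinitely often, a contradiction. Thus (A) holds, and so does (6).

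*Necessity of (D).* For large $n$ we have $k<n$, and may take
$$m_n=(1-\tau_n)k^{-1}\sum_{i\le k}Y_i+\tau_nY_n.$$
Admissibility and the strong law force $\tau_nY_n\to0$, a.s. By the second Borel–Cantelli lemma, this is (D).

For bounded $Y$, (B) and (C) are now automatic, so let $Y$ be unbounded. We need a design which reveals the responses to the weights, and in which large responses are evenly spread. Fix an integer $l_0$ with $G(2^{l_0})<1$. Let $X$ be uniform on $[0,1)$, regarded as part of a coordinate axis of $R^d$.

**Lemma 4.** *Given positive integers $r_l$, $l\ge l_0$, there is a Borel function $f$ such that $f(X)$ has the given law of $Y$, and*
$$P(X\in K,\ |f(X)|>2^l)=|K|\,G(2^l)$$
*for every $l\ge l_0$ and every interval $K\subset[0,1)$ whose length $|K|$ is a multiple of $2^{-r_l}$.*

*Proof.* We may take $r_l$ nondecreasing. From disjoint infinite sets of binary digits of $X$, form independent uniform variables $Z,Z_{l_0},Z_{l_0+1},\dots$, where $Z_l$ uses only digits after the $r_l$-th. Put
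$$q_l=\frac{G(2^l)-G(2^{l+1})}{1-G(2^{l+1})},\qquad\lambda=\sup\{l:Z_l<q_l\},$$
with $\lambda=l_0-1$ if the set is empty. Then $P(\lambda<l)=\prod_{j\ge l}(1-q_j)=1-G(2^l)$ for $l\ge l_0$. In particular, $\lambda$ is a.s. finite.

When $\lambda=l\ge l_0$, use $Z$ to generate $f(X)$ from the law of $Y$ given $2^l<|Y|\le2^{l+1}$. When $\lambda=l_0-1$, use the law of $Y$ given $|Y|\le2^{l_0}$. Then $f(X)$ has the required law. Up to a null set, $\{|f|>2^l\}$ equals $\{\lambda\ge l\}$, which has measure $G(2^l)$ and period $2^{-r_l}$. ∎

Take $Y=f(X)$, with $r_l$ to be chosen later. Then $m=f$. Put $G_n(t)=k^{-1}\#\{j\le k:|Y_{R_j}|>t\}$. We claim that, for almost every $x$,
$$\int_{|m(x)|}^\infty\varphi(G_n(t))\,dt\to0,\quad\text{a.s.}\tag{15}$$

Fix a sign, and order the $k$ neighbors by decreasing value of $\pm(Y_{R_j}-m(x))$. Give the $r$-th of them the weight $\varphi(r/k)-\varphi((r-1)/k)$ if this value is positive. Spread the remaining mass $\sigma\in[0,1]$ equally over all $k$ neighbors. Since $Y_i=f(X_i)$, these weights are functions of $x,X_1,\dots,X_n$. By concavity they satisfy (2) with $H=2$. If $\bar m_n$ denotes the estimate with equal weights, then
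$$\pm(m_n(x)-m(x))=\int_0^\infty\varphi\big(k^{-1}\#\{j\le k:\pm(Y_{R_j}-m(x))>t\}\big)\,dt\ \pm\ \sigma(\bar m_n(x)-m(x)).$$
Both $m_n(x)$ and $\bar m_n(x)$ tend to $m(x)$ by admissibility, so the integral tends to $0$ for each sign. Subadditivity of $\varphi$ gives (15).

Fix $x\in(0,1)$. For a cell $c$, put
$$K_c=(x+2^{b-a-4},\,x+2^{b-a-3}],\qquad Q_c=\{i:2^{a-1}<i\le2^a,\ X_i\in K_c\}.$$
Discard the finitely many cells with $a=0$ or $K_c\not\subset[0,1)$. The number of $i\le2^{a+1}$ with $|X_i-x|\le2^{b-a-3}$ has mean at most $2^{b-1}$. By (5) and (6), it is a.s. less than $2^b$ for all but finitely many cells. Hence, a.s.,
$$Q_c\subset\{R_1,\dots,R_k\}\quad\text{for all large }n,\text{ where }c\text{ is the cell of }n.\tag{16}$$
Also, by Lemma 4, whenever $r_l\ge a+4$,
$$\#\{i\in Q_c:|Y_i|>2^l\}\ \text{ is binomial with mean }2^{b-5}G(2^l).\tag{17}$$

*Necessity of (B).* If (B) fails, then $\sum_{l\ge l_0}2^l\varphi(G(2^l))=\infty$. Divide the integers $l\ge l_0$ into consecutive finite blocks $\Pi_1,\Pi_2,\dots$ with
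$$\sum_{l\in\Pi_s}2^l\varphi(G(2^l))\ge1.$$
Choose $n_s\uparrow\infty$, with cells $(a_s,b_s)$, such that
$$\sum_{l\in\Pi_s}\exp\{-2^{b_s-8}G(2^l)\}\le2^{-s},$$
and set $r_l=a_s+4$ for $l\in\Pi_s$.

By (5), (16) and (17), a.s., for large $s$ we have $G_{n_s}(2^l)\ge2^{-7}G(2^l)$ for all $l\in\Pi_s$. For $n=n_s$ the integral in (15) is then eventually at least
$$\sum_{l\in\Pi_s}2^{l-1}\varphi(2^{-7}G(2^l))\ge2^{-8},$$
a contradiction. Thus (B) holds.

*Necessity of (C).* Suppose (C) fails for some $\varepsilon$. Lemma 3 gives $E\kappa(|Y|/\varepsilon)<\infty$, so by (4),
$$\sum_c2^bG(\varepsilon/\varphi(2^{-b}))=\infty.$$
Define the integer $l(b)$ by $2^{l(b)}\le\varepsilon/\varphi(2^{-b})<2^{l(b)+1}$. It tends to infinity along the cells. We may therefore discard the cells with $l(b)<l_0$, and choose the $r_l$ so that $r_{l(b)}\ge a+4$ for all the others.

For fixed $x$, let $\Omega_i$ be the event that $i\in Q_c$ and $|Y_i|>2^{l(b)}$ for some cell $c$. These events are independent. The cells relevant to one $i$ have the same $a$, so their intervals $K_c$ are disjoint. By (17),
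$$\sum_{i\ge1}P(\Omega_i)=\sum_c2^{b-5}G(2^{l(b)})=\infty.$$
Hence, a.s., infinitely many sets $Q_c$ contain an $i$ with $|Y_i|>2^{l(b)}$. For large $n$ in such a cell, (16) shows that the integral in (15) is at least
$$(2^{l(b)}-|m(x)|)\varphi(1/k)\ge\varepsilon/4-o(1),$$
because $\varphi(1/k)\ge\varphi(2^{-b})/2$. This contradicts (15), and Theorem 1 is proved. ∎

## § 5. Proof of the corollaries

*Proof of Corollary 1.* (i) Regular variation with positive index gives (A). By Potter's bounds it also gives $k_{n'}/k_n\ge\delta(n'/n)^\delta$ for some $\delta>0$ and all $n'\ge n$. Thus $N_b$ is bounded, and we can take $\Lambda^*(s)=Cs$. For this function (C) follows from (B), by Lemma 3 if $Y$ is unbounded and trivially otherwise. Apply Theorem 1.

(ii) If $k_n/\log n\to\infty$, then (A) holds and $N_b=O(2^b)$. Taking $\Lambda^*(s)=C(s+s^2)$ proves sufficiency.

Condition (B) is necessary by Theorem 1(iii). Suppose that $V=\kappa(|Y|/\varepsilon)$ has $EV^2=\infty$. Then there are positive numbers $\delta_b\to0$ with $\sum_b\delta_b4^bP(V\ge2^b)=\infty$. Starting at $n=1$, and for $b=0,1,\dots$ in turn, let $k_n=2^b$ on $N_b=2+\lfloor\delta_b2^b\rfloor$ consecutive blocks $2^a\le n<2^{a+1}$. Then $k_n\le\sqrt n$ and $\log_2n\le\sum_{j\le b}N_j=o(k_n)$. But (C) fails, so the law is not admissible for this sequence.

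For $\varphi(u)=u^\alpha$ we have $\kappa(y)\sim y^{1/\alpha}$. Moreover, $E|Y|^{2/\alpha}<\infty$ gives $G(t)^\alpha=O(t^{-2})$, and hence (B). ∎

*Proof of Corollary 2.* The integral in (B) equals $\int_0^1y^*(u)\varphi'(u)\,du$, where $y^*$ is the nonincreasing rearrangement of $|Y|$. As $\varphi'$ is nonincreasing, the rearrangement inequality and Hölder's inequality with its converse show that it is finite for all $Y\in L^p$ exactly when $\varphi'\in L^q$.

A finite nondecreasing function $\chi\ge0$ satisfies $E\chi(|Y|)<\infty$ for all $Y\in L^p$ exactly when $\chi(y)=O(y^p)$ as $y\to\infty$. So (C) and (D) hold for all $Y\in L^p$ exactly when
$$\Lambda(\kappa(y))=O(y^p),\qquad\#\{n:\tau_ny>1\}=O(y^p).$$
Take $y=2/\varphi(1/j)$ in the first relation, and $y=2/\tau_n$ in the second when $\tau_n>0$. With Theorem 1(iii), this proves necessity.

Conversely, the stated conditions give (B) and (D). For large $C$, the function $\Lambda^*(s)=C\varphi(1/\max(s,1))^{-p}$ is a doubling majorant of $\Lambda$. By (4), $\Lambda^*(\kappa(y))\le C(1+y^p)$, so Theorem 1(ii) applies. ∎

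**Remark 2.** Without any doubling assumption, (A)–(D) are not sufficient, even for equal weights. Take $\varphi(u)=u$ on $[0,1]$, $\tau_n\equiv0$ and $s_j=4^{2^j}$. Let $k_n=1$ for $n<16$. Thereafter let $k_n=s_j$ on $\sqrt{s_j}$ consecutive dyadic blocks, for $j=1,2,\dots$ in turn. Then $k_n/n\to0$ and $\log n=O(\sqrt{k_n})$, so (A) holds.

Let $P(Y=s_j/j)=2^{-j}/s_j$ for $j\ge1$, and $Y=0$ otherwise. Then $EY=\log2$, which gives (B), and (D) is trivial. For $j>1/\varepsilon$ we have $G(\varepsilon s_j)\le s_j^{-2}$. Thus $\sum_js_j^{3/2}G(\varepsilon s_j)<\infty$, and (C) holds.

Now let $X$ be uniform on $[0,1)$ and independent of $Y$, and fix $x\in(0,1)$. For a cell with $2^b=s_j$, the number of $i\in Q_c$ with $Y_i=s_j/j$ is binomial with mean $2^{-j-5}$. It equals $j$ with probability at least $\frac12(2^{-j-5}/j)^j$. Different cells here involve disjoint sets of observations, and
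$$\sum_j\sqrt{s_j}\,(2^{-j-5}/j)^j=\infty.$$
By the second Borel–Cantelli lemma and (16), $\bar m_n(x)\ge1>\log2=m(x)$ infinitely often, a.s. We do not give a criterion for an individual unbounded law under a completely arbitrary sequence $(k_n)$.
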